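# Large-Step Implicit Midpoint Langevin Sampling Collapses onto the Face of the MAP Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what implicit-midpoint Langevin sampling produces at large step size $\delta$ when the target is not smooth. The scheme is exact on Gaussians at every step, but one kink at the maximum-a-posteriori (MAP) estimate can destroy this robustness. For every strongly convex potential, the invariant law lies within mean squared distance $O(1/\delta)$ of the affine subspace in which small linear tilts can move the MAP estimate. For total-variation and $\ell_1$ priors with generic data, it converges to a Gaussian that treats the zero pattern of the MAP estimate as certain, whatever the preconditioner. The mixing time is $\exp(\delta r_\star^2/4+o(\delta))$, where $r_\star$ is the smallest tilt radius that moves the estimate in every direction. We also identify the law at intermediate exponential times. For a strong Laplace prior in one dimension, the limiting invariant density is an explicit power of the hyperbolic secant.

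## 1 Introduction

Bayesian imaging leads to posteriors $\pi\propto e^{-U}$, where $U=f+g$ combines a smooth data term with a non-smooth penalty. The implicit midpoint Langevin algorithm (IMLA) [7] is attractive for such targets because it permits large steps. It is stable for every $\delta$ and has no bias on Gaussians. Wang and Lu [11] add a preconditioner and study a fast variant, JP-IMLA, that applies the proximal map of $f+g$ without smoothing. Their accuracy bounds require small steps, and they give no mixing rate for the JP kernel. We ask *which distribution this kernel samples when the step is large, and how long it takes to get there.*

**A dual description.** Put $\tau=\delta/2$ and let $\hat x(s)=\arg\min_x\{U(x)-s\cdot x\}$ be the MAP estimate under a linear tilt $s$. One step can be written as

$$X_{n+1}=2\hat x(s_n)-X_n,\qquad s_n=\frac{\xi_n}{\sqrt\tau}+\frac{X_n-\hat x(s_n)}{\tau},\qquad \xi_n\sim\mathcal N(0,I).$$

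A large step therefore reflects the state through a slightly tilted MAP estimate. Sparsity penalties make the zero pattern of that estimate insensitive to small tilts. In the insensitive directions the chain only changes sign, except on exponentially rare steps. These rare steps determine both the mixing time and the invariant law (Table 1).

| | Invariant law as $\delta\to\infty$ | Mixing time |
|---|---|---|
| **$U$ is $C^2$ near the MAP estimate** | Laplace approximation | $e^{o(\delta)}$ |
| **Nondegenerate TV or $\ell_1$ kink there** | Gaussian on the MAP face | $e^{\delta r_\star^2/4+o(\delta)}$, $r_\star>0$ |

*Table 1: The two large-step regimes.*

**Contributions.**

1. **Exact mixing exponent (Theorem 2).** For every strongly convex potential, hard constraints included, the invariant law is unique and the mixing time obeys an Arrhenius law in $\delta$.
2. **Collapse (Theorem 3, main result).** The stationary mean squared distance to the MAP face is $O(1/\delta)$. No smoothness, polyhedrality or nondegeneracy is assumed.
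3. **The limit law (Theorem 4, Corollary 5).** We compute the limiting Gaussian. The formula covers every strongly convex quadratic with a polyhedral penalty, including degenerate data.
4. **Finite runs (Theorem 6).** We identify exactly which components of the starting point survive at exponential times.
5. **A solvable model (Proposition 8).** A Laplace prior shows that the rate $1/\delta$ is sharp. It also yields a closed-form limit at fixed step.

**Related work.** The closest large-step result is due to Hodgkinson, Salomone and Roosta [6]. For $\theta$-methods on smooth potentials, they prove a central limit theorem for a single step as $\delta\to\infty$. They observe collapse to the mode for $\theta>1/2$ and no damping at $\theta=1/2$. We show that a kink causes collapse even for the undamped midpoint rule.

Klatzer et al. [7] prove contraction of IMLA for Lipschitz gradients, and Dobson et al. [3] prove geometric ergodicity for $C^2$ potentials. Without smoothness, Wang and Lu [11] prove uniqueness, with no rate, for a quadratic plus an $\ell_1$-composite penalty. They note that the reflection is $x\mapsto-x$ in the dead zone of soft thresholding. Our Lemma 9 extends their Gaussian-concentration argument to all steps and to non-smooth potentials.

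Stability of the MAP face is classical [8], and it gives degenerate Gaussian limits in stochastic approximation with vanishing steps [2, 5]. There the iteration pulls its state towards the face, whereas a typical reflection preserves the distance to it. Lyapunov covariances for constant-step recursions appear in [9]. The weighted Gaussian Poincaré inequality that we use is known; see [1].

## 2 Background

### 2.1 Problem setup

**Assumption 1 (Target).** $U:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $m$-strongly convex, with $m>0$. Its domain has nonempty interior.

With $p=\operatorname{prox}_{\tau U}$ and independent $\xi_k\sim\mathcal N(0,I)$, the exact JP-IMLA chain is

$$X_{k+1}=-X_k+2p(W_k),\qquad W_k=X_k+\sqrt\tau\,\xi_k. \tag{1}$$

**Whitening.** A fixed preconditioner $M$ is removed by the change of variables $x\mapsto M^{1/2}x$ [11]. We therefore take $M=I$. In the original variables, states are measured in the $M$-norm and tilts in the $M^{-1}$-norm. We also translate so that the minimiser is $x_\star=0$, except in Corollary 5 and the examples.

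### 2.2 The directions in which the MAP estimate can move

The map $\hat x=\nabla U^*$ is $1/m$-Lipschitz. Define

$$V_r=\operatorname{span}\{\hat x(s)-x_\star:|s|<r\},\qquad V=\bigcap_{r>0}V_r,\qquad r_\star=\inf\{r>0:V_r=\mathbb R^d\}.$$

The subspaces $V_r$ increase with $r$, so they jump at most $d$ times, and $V_r=V$ for small $r$. The range of $\hat x$ contains the interior of $\operatorname{dom}U$, so $r_\star<\infty$. Moreover, $r_\star>0$ exactly when $V\ne\mathbb R^d$.

We call $x_\star+V$ the *MAP face*. It does not depend on the preconditioner. Let $\Pi_r$ and $\Pi$ be the orthogonal projections onto $V_r$ and $V$, and let $\Pi_r^\perp$ and $\Pi^\perp$ be their complements.

**Proposition 1 (Frozen directions).** *If $|w|<\tau r$, then $p(w)\in V_r$, and $Dp(w)=\Pi_rDp(w)\Pi_r$ for almost every such $w$. Consequently, if $|W_k|<\tau r$ for all $k<n$, then $\Pi_r^\perp X_n=(-1)^n\Pi_r^\perp X_0$.*

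*Proof.* The vector $s=(w-p(w))/\tau$ belongs to $\partial U(p(w))$, so $p(w)=\hat x(s)$. Monotonicity and $0\in\partial U(0)$ give $s\cdot p(w)\ge0$. Hence $\tau|s|\le|w|$. The Jacobian has range in $V_r$, and it is symmetric because $p$ is a gradient. The last claim follows from (1). ∎

## 3 The Large-Step Theory of JP-IMLA

Assumption 1 holds throughout. All proofs are in Appendix A.

### 3.1 Ergodicity and the mixing exponent

**Theorem 2 (Arrhenius law).** *For every $\delta>0$, the chain has exactly one invariant probability law $\nu_\delta$, and it converges to $\nu_\delta$ in $W_2$ from every starting point. For fixed $0<\varepsilon<R_0$, let*

$$T_\delta=\min\Big\{n:\sup_{|x|\le R_0}W_2\big(\mathrm{Law}(X_n\mid X_0=x),\nu_\delta\big)\le\varepsilon\Big\}.$$

*Then*

$$\lim_{\delta\to\infty}\frac{\log T_\delta}{\delta}=\frac{r_\star^2}{4}.$$

### 3.2 Collapse onto the MAP face

**Theorem 3 (Collapse).** *There is a constant $C$, depending only on $U$, such that for all $\delta>0$,*

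$$\int\operatorname{dist}(x,V)^2\,\nu_\delta(dx)\le\frac C\delta .$$

If $V\ne\mathbb R^d$, the same integral under $\pi$ is a positive constant. The sampler thus loses all posterior uncertainty transverse to the face.

*Why it collapses.* Noise reaches a transverse direction only when $|\xi_k|$ is at least of order $\sqrt\delta$. In that region the Gaussian Poincaré inequality improves by a factor $|\xi_k|^{-2}$. The main difficulty is that such a step also transfers sensitivity into $V$, where ordinary noise acts. We show that these transfers dissipate before they can accumulate.

### 3.3 The limiting Gaussian

**Assumption 2 (Directional sensitivity).** The limit $\Lambda(s)=\lim_{t\downarrow0}\hat x(ts)/t$ exists for every $s$, and its values span $V$.

This holds whenever $U$ is piecewise linear-quadratic. In that case $U^*$ is piecewise linear-quadratic too [10, Theorem 11.14], so $\hat x=\Lambda$ near the origin.

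**Theorem 4 (Limit law).** *Under Assumption 2, put $A=\mathbb E[\Lambda(\xi)\xi^\top]$ and $\Gamma=\operatorname{Cov}\Lambda(\xi)$, where $\xi\sim\mathcal N(0,I)$. Then, as $\delta\to\infty$,*

$$\nu_\delta\to\mathcal N(0,\Sigma)\ \text{ in }W_2,\qquad \Sigma=2\int_0^\infty e^{-tA}\,\Gamma\,e^{-tA}\,dt .$$

Consider now $U=f+\sum_e\rho_e|D_ex|$, with $f\in C^2$ strongly convex, finitely many matrices $D_e$, and weights $\rho_e>0$. This includes $\ell_1$ penalties, group penalties, and isotropic and anisotropic TV. Put

$$\mathcal I=\{e:D_ex_\star=0\},\qquad F=f+\sum_{e\notin\mathcal I}\rho_e|D_e\,\cdot|.$$

The minimiser is *nondegenerate* if $\nabla F(x_\star)+\sum_{e\in\mathcal I}\rho_eD_e^\top u_e=0$ for some vectors with $|u_e|<1$. Equivalently, $0\in\operatorname{ri}\partial U(x_\star)$. This condition holds for almost every linear perturbation of a convex function [4].

**Corollary 5 (TV and $\ell_1$ priors).** *At a nondegenerate minimiser, $V=\bigcap_{e\in\mathcal I}\ker D_e$. Let the columns of $B$ be a basis of $V$, and let $H=\nabla^2F(x_\star)$. For every fixed preconditioner,*

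$$\nu_\delta\to\mathcal N\big(x_\star,\;B(B^\top HB)^{-1}B^\top\big)\quad\text{in }W_2,$$

*where the covariance is zero if $V=\{0\}$. If some nonzero $D_e$ annihilates $x_\star$, the mixing time is exponential in $\delta$.*

For TV, draws from the limit are exactly constant on every region where the MAP image is constant.

### 3.4 What a finite run samples

**Theorem 6 (Intermediate time scales).** *Let $t>0$ be a radius near which $r\mapsto V_r$ is constant, and let $n=n_\delta$ satisfy $\delta^{-1}\log n\to t^2/4$. For every starting point $x$,*

$$W_2\big(\mathrm{Law}(X_n-(-1)^n\Pi_t^\perp x),\;\nu_\delta\big)\to0\qquad(\delta\to\infty).$$

**Remark 7 (Diagnostics).** Take $v\perp V_r$ and an even run length $n\le e^{\delta t^2/4}$ with $t<r$. By Proposition 1 and (7) below, $v\cdot X_k$ alternates between $\pm v\cdot X_0$ with probability tending to one. Its sample mean is then the MAP value, and its sample variance is fixed by the initialisation. Independent chains have identical means even from overdispersed starts. The classical Gelman–Rubin statistic for this observable therefore does not exceed one.

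## 4 Examples

**Sparse denoising.** Let $U(x)=|x-y|^2/(2\sigma^2)+\rho\|x\|_1$. The map $\hat x$ is soft thresholding, so $V_r$ is spanned by the coordinates with $\rho-|y_i|/\sigma^2<r$. Hence $r_\star=\max_i(\rho-|y_i|/\sigma^2)_+$. The coefficient that is most firmly set to zero determines the mixing time.

**A degenerate constraint.** Let $U(x)=x^2/2$ on $[0,\infty)$ and $U=+\infty$ elsewhere. Then $\Lambda(s)=s_+$, $A=1/2$ and $\Gamma=1/2-1/(2\pi)$. The limit is $\mathcal N(0,1-1/\pi)$, so half of its mass violates the constraint.

**A Laplace prior.** In this model we can also fix the step and strengthen the prior.

**Proposition 8 (Sharpness and a closed form).** *Let $U(x)=a|x|+mx^2/2$ on $\mathbb R$, with $a>0$, and let $X\sim\nu_\delta$.*

*(a) For fixed $a$ and $\delta\to\infty$, $\frac a2\sqrt{\delta m}\,X$ converges in law to $\mathcal N(0,1)$. In particular, the order $1/\delta$ in Theorem 3 cannot be improved.*

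*(b) For fixed $\delta$ and $a\to\infty$, $aX$ converges in law to the density proportional to*

$$(\cosh x)^{-(3/2+\delta m/4)}.$$

Under the true posterior, $aX$ converges to the density $e^{-|x|}/2$, which has variance $2$. The step $\delta=2/m$ produces independent exact samples when $a=0$. In the strong-prior limit, the same step replaces the Laplace law by a logistic law of variance $\pi^2/12\approx0.82$.

## 5 Conclusion

At large steps, implicit midpoint sampling is governed by the sensitivity of the MAP estimate to linear tilts. The directions that respond to small tilts carry the stationary mass. The tilts needed to move the remaining directions set the exponential mixing scales. For sparsity priors, the resulting uncertainty estimates are conditional on the selected model.

**Limitations.** We treat exact proximal maps and a fixed target, and our constants are not uniform in dimension. The results do not decide whether the finite-ADMM experiments of [11] lie in this regime. Assumption 2 can fail when the active manifold is curved. Theorems 2, 3 and 6 still apply in that case, but we do not identify the limit law within $V$.

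## Appendix A: Full Proofs

**Conventions.** Constants never depend on $\tau$. A quantity is *negligible* if it is $O(e^{-q\tau})$ for every $q>0$. A union of $e^{O(\tau)}$ events with uniformly negligible probabilities has negligible probability.

Put $\omega=4\tau m/(1+\tau m)$. Strong convexity gives

$$\langle p(w)-p(w'),w-w'\rangle\ge(1+\tau m)|p(w)-p(w')|^2. \tag{2}$$

Thus $J=Dp$ is almost everywhere symmetric, with $0\preceq J\preceq(1+\tau m)^{-1}I$, and

$$|(2J-I)u|^2\le|u|^2-\omega\,u^\top Ju\le|u|^2-4\tau m|Ju|^2. \tag{3}$$

Each $W_k$ has a density given the past. Hence $J_k=J(W_k)$ exists almost surely, and the chain rule applies along trajectories.

### A.1 Two preliminary estimates

**Lemma 9 (Uniform tails).** *Put $\sigma^2=d/m+d/(m^2\tau)$. There is an invariant law $\nu$ such that $Y\sim\nu$ satisfies*

$$|\mathbb EY|^2\le\frac d{m^2\tau},\qquad \mathbb E|Y|^2\le\sigma^2,\qquad \mathbb P(|Y|>\sigma+t)\le e^{-mt^2/2}\quad(t\ge0).$$

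*Proof.* Write $\Phi(x,\xi)=-x+2p(x+\sqrt\tau\xi)$. For two inputs, let $\Delta p$ be the difference of their proximal points. Expanding the square and using (2) gives

$$\begin{aligned}|\Phi(x,\xi)-\Phi(x',\xi')|^2&\le|x-x'|^2-4\tau m|\Delta p|^2+4\sqrt\tau\langle\Delta p,\xi-\xi'\rangle\\&\le|x-x'|^2+|\xi-\xi'|^2/m .\end{aligned}\tag{4}$$

For $0<\beta<1$, the damped update $\beta\Phi$ is a strict $W_2$ contraction. By (4), its iterates from $0$ are $m^{-1/2}$-Lipschitz functions of the noises. Its invariant law therefore inherits the Gaussian Poincaré and concentration inequalities. Every 1-Lipschitz observable has variance at most $1/m$, and exceeds its mean by more than $t$ with probability at most $e^{-mt^2/2}$.

Let $Y$ have this law, and write $p=p(Y+\sqrt\tau\xi)$. Apply the first line of (4) with $x'=\xi'=0$. Stationarity gives $\tau m\,\mathbb E|p|^2\le\sqrt\tau\,\mathbb E\langle p,\xi\rangle$, so $\mathbb E|p|^2\le d/(m^2\tau)$. Also $(1+\beta)\mathbb EY=2\beta\,\mathbb Ep$. This proves all three bounds for the damped law.

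These laws are tight as $\beta\uparrow1$. Any weak limit satisfies the same bounds, and it is invariant because $\Phi$ is continuous. ∎

Let $\bar J(x)=\mathbb EJ(x+\sqrt\tau\xi)$. This is the Jacobian of the smooth map $x\mapsto\mathbb Ep(x+\sqrt\tau\xi)$.

**Lemma 10 (Averaged Jacobian).** *Fix $r>0$. There is $\alpha_r(\tau,R)>0$ such that*

$$u^\top\bar J(x)u\ge\alpha_r(\tau,R)|u|^2\qquad(u\in V_r,\ |x|\le R),$$

*and $\alpha_r(\tau,\tau^{3/4})=e^{-\tau r^2/2+o(\tau)}$.*

*Proof.* We may assume $V_r\neq\{0\}$. Choose a basis $x_i=\hat x(s_i)$ of $V_r$ with $|s_i|<r$. There is $c_0>0$ such that every unit vector $u\in V_r$ has $|u\cdot x_i|\ge c_0$ for some $i$. For that $i$, put $w_i=x_i+\tau s_i$. Then $p(w_i)=x_i$ and $|w_i|\le L:=r(\tau+1/m)$.

The map $p$ is 1-Lipschitz and $p(0)=0$. So, for almost every $|z|\le c_0/4$,

$$\frac{c_0}2\le|u\cdot(p(z+w_i)-p(z))|=\Big|\int_0^1u^\top J(z+tw_i)w_i\,dt\Big|\le L\Big(\int_0^1u^\top J(z+tw_i)u\,dt\Big)^{1/2}.$$

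Squaring and integrating over $z$ gives $\int_{|w|\le L+c_0}u^\top J(w)u\,dw\ge cL^{-2}$. Bounding the Gaussian density below on this ball, we may take

$$\alpha_r(\tau,R)=cL^{-2}(2\pi\tau)^{-d/2}\exp\big(-(L+c_0+R)^2/(2\tau)\big).\qquad∎$$

### A.2 Proof of Theorem 2

**Step 1 (Synchronous coupling).** Let $X_0=x$, and let $Y_k$ be a stationary chain with law $\nu$ from Lemma 9, driven by the same noises. By (4), the norm of $\Delta_k=X_k-Y_k$ is nonincreasing. Hence

$$\max(|X_k|,|Y_k|)\le S_k:=|x|+|Y_0|+|Y_k|. \tag{5}$$

By Lemma 9, $\mathbb P(S_k>\tau^{3/4})$ is negligible, uniformly in $k$ and in bounded $x$.

Put $q_k=p(X_k+\sqrt\tau\xi_k)-p(Y_k+\sqrt\tau\xi_k)$. By (2),

$$|\Delta_{k+1}|^2\le|\Delta_k|^2-\omega\langle q_k,\Delta_k\rangle .$$

Given the past, the expectation of $\langle q_k,\Delta_k\rangle$ is $\int_0^1\Delta_k^\top\bar J(Y_k+t\Delta_k)\Delta_k\,dt$.

Choose $r$ with $V_r=\mathbb R^d$ and put $\alpha=\alpha_r(\tau,R)$. Then $\omega\alpha\le4\tau m/(1+\tau m)^2\le1$. With $\epsilon(R)=\sup_k\mathbb E[|\Delta_0|^2;S_k>R]$, Lemma 10 gives

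$$\mathbb E|\Delta_{k+1}|^2\le(1-\omega\alpha)\mathbb E|\Delta_k|^2+\omega\alpha\,\epsilon(R).$$

Therefore

$$\mathbb E|\Delta_n|^2\le e^{-\omega\alpha n}\,\mathbb E|\Delta_0|^2+\epsilon(R). \tag{6}$$

For fixed $\tau$, let $n\to\infty$ and then $R\to\infty$. This proves convergence in $W_2$ from every $x$. Integrating bounded continuous test functions against any invariant law then proves uniqueness.

**Step 2 (Upper bound).** Take $R=\tau^{3/4}$. By Cauchy–Schwarz, $\epsilon(R)$ is negligible, uniformly for $|x|\le R_0$. Hence (6) gives $T_\delta\le e^{\tau r^2/2+o(\tau)}$ for every $r>r_\star$.

**Step 3 (Lower bound).** By (5) and the Gaussian tail bound, for every $r>0$,

$$\mathbb P\big(|W_k|\ge\tau r\text{ for some }k<n\big)\le n\,e^{-\tau r^2/2+o(\tau)}. \tag{7}$$

This holds uniformly over bounded starts, and also for the stationary chain.

Suppose $0<t<r<r_\star$, and choose a unit vector $v\perp V_r$. Start two chains at $\pm R_0v$. For $n\le e^{\tau t^2/2}$, Proposition 1 and (7) show that their $v$-components equal $\pm(-1)^nR_0$ with probability $1-o(1)$. Their laws are thus at distance at least $2R_0-o(1)$, so they cannot both be within $\varepsilon<R_0$ of $\nu$. Hence $T_\delta>e^{\tau t^2/2}$ for large $\tau$.

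If $r_\star=0$, the bound $T_\delta\ge1$ suffices. Substituting $\tau=\delta/2$ completes the proof. ∎

### A.3 Proof of Theorem 3

**Step 1 (A weighted Poincaré inequality).** For the standard Gaussian measure $\gamma$ on $\mathbb R^d$ and Lipschitz $\phi$,

$$\operatorname{Var}_\gamma\phi\le C_d\int\frac{|\nabla\phi|^2}{1+|\xi|^2}\,d\gamma. \tag{8}$$

We include a short proof. The field $h(\xi)=\xi/(1+|\xi|^2)$ satisfies

$$\xi\cdot h-\operatorname{div}h\ge1-\frac{d+1}{1+|\xi|^2},\qquad |h|^2\le\frac1{1+|\xi|^2}.$$

Integration by parts gives $\int\phi^2(\xi\cdot h-\operatorname{div}h)\,d\gamma=2\int\phi\,h\cdot\nabla\phi\,d\gamma$. By Young's inequality,

$$\frac12\int\phi^2\,d\gamma\le(d+1)\int\frac{\phi^2}{1+|\xi|^2}\,d\gamma+2\int\frac{|\nabla\phi|^2}{1+|\xi|^2}\,d\gamma .$$

The part of the first term outside the ball $|\xi|^2\le4(d+1)$ is absorbed on the left. After subtracting a constant from $\phi$, the part inside is controlled by the Poincaré inequality on that ball. This proves (8).

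**Step 2 (Sensitivity to each noise).** By Lemma 9, we need only consider large $\tau$. Start at $X_0=0$ and take $n=\lceil e^{\tau(r_\star+1)^2}\rceil$. By (6), $\mathbb E|X_n-Y_n|^2$ is negligible. Since $|\mathbb EY_n|^2=O(1/\tau)$, it suffices to prove $\operatorname{Var}(v\cdot X_n)=O(1/\tau)$ for each unit vector $v\perp V$.

Define, backwards in time,

$$v_n=v,\qquad v_k=(2J_k-I)v_{k+1},\qquad e_k=4\tau m|J_kv_{k+1}|^2 .$$

The chain rule gives $\nabla_{\xi_k}(v\cdot X_n)=2\sqrt\tau J_kv_{k+1}$. By (3), $e_k\le|v_{k+1}|^2-|v_k|^2$. Hence $\sum_ke_k\le1$ along every path.

Fix $r>0$ with $V_{2r}=V$. Call step $k$ *loud* if $|\xi_k|\ge r\sqrt\tau$, and *quiet* otherwise. The Efron–Stein inequality and (8) give

$$\operatorname{Var}(v\cdot X_n)\le\frac{C_d}m\,\mathbb E\sum_{k<n}\frac{e_k}{1+|\xi_k|^2}\le\frac{C_d}m\Big(\frac1{\tau r^2}+\mathbb E\sum_{k\text{ quiet}}e_k\Big). \tag{9}$$

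**Step 3 (A likely event).** Put $\ell=\lceil e^{\tau r^2/4}\rceil$. We claim that, for a sufficiently large constant integer $K$, the following hold up to time $n$ with probability $1-O(e^{-\tau})$.

- (i) $|X_k|\le\tau^{3/4}$ for all $k$. In particular, $J_k=\Pi J_k\Pi$ at every quiet step.
- (ii) Over any $\ell$ consecutive quiet steps, the product of the matrices $2J_k-I$ has norm at most $1/2$ on $V$.
- (iii) No $K\ell$ consecutive steps contain $K$ loud steps.

Property (i) follows from (5) and Proposition 1, since a quiet step then has $|W_k|<2r\tau$.

For (ii), fix a starting time $j$ and a unit vector $u_j\in V$. Define

$$u_{k+1}=(2J_k-I)u_k\;\mathbf 1\{k\text{ quiet},\ |X_k|\le\tau^{3/4}\}.$$

This process is adapted and stays in $V=V_{r/2}$. With $\alpha=\alpha_{r/2}(\tau,\tau^{3/4})$, inequality (3) and Lemma 10 give

$$\mathbb E|u_{j+\ell}|^2\le e^{-\omega\alpha\ell},\qquad \omega\alpha\ell=e^{\tau r^2/8+o(\tau)}.$$

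Sum over an orthonormal basis of $V$, apply Markov's inequality, and take a union bound over $j$. The probability that (i) holds and (ii) fails is negligible.

For (iii), the steps are loud independently, each with probability at most $e^{-\tau r^2/3}$. So (iii) fails with probability at most

$$n\big(K\ell e^{-\tau r^2/3}\big)^K=O\big(ne^{-K\tau r^2/12}\big).$$

This is $O(e^{-\tau})$ for large $K$.

**Step 4 (Dissipation between loud steps).** Work on this event and read time backwards. Put $a_k=\Pi v_k$, so that $a_n=0$. At a quiet step,

$$a_k=(2J_k-I)a_{k+1},\qquad e_k\le|a_{k+1}|^2-|a_k|^2 .$$

At a loud step, $a_k=-a_{k+1}+2\Pi J_kv_{k+1}$, so

$$|a_k|\le|a_{k+1}|+\sqrt{e_k/(\tau m)} .$$

Place successive loud steps in the same cluster when fewer than $\ell$ quiet steps separate them. By (iii), each cluster has fewer than $K$ loud steps. Number the clusters in backward order, and let $b_j$ be the sum of $\sqrt{e_k/(\tau m)}$ over the loud steps of cluster $j$. Cauchy–Schwarz gives $\sum_jb_j^2\le K/(\tau m)$.

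Let $z_j$ be $b_j$ plus the value of $|a|$ on entering cluster $j$. Then $|a|\le z_j$ until cluster $j+1$ begins. At least $\ell$ quiet steps separate the two clusters. The backward product over these steps is the transpose of the forward product, and both preserve $V$. So (ii) gives

$$z_1=b_1,\qquad z_{j+1}\le z_j/2+b_{j+1}.$$

By Minkowski's inequality, $\sum_jz_j^2\le4\sum_jb_j^2$.

Before the first loud step, $a$ and $e_k$ vanish. Every other maximal run of quiet steps follows a loud step in some cluster $j$. On that run, the $e_k$ telescope to at most $z_j^2$. Therefore

$$\sum_{k\text{ quiet}}e_k\le K\sum_jz_j^2\le\frac{4K^2}{\tau m}.$$

Off the event, the sum is at most one. Substitution in (9) proves the theorem. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

**Step 1 (Rescaling).** The map $\Lambda$ is a locally uniform limit of $1/m$-Lipschitz gradients of convex functions, so it is such a gradient itself. Hence $A=\mathbb E\,D\Lambda(\xi)$ is symmetric and positive semidefinite. Moreover, $u^\top Au=0$ exactly when $u\cdot\Lambda\equiv0$. Thus $\ker A=V^\perp$. The range of $\Gamma$ lies in $V$, so the integral defining $\Sigma$ converges.

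Put $\Lambda_\tau(z)=\sqrt\tau\,p(\sqrt\tau z)$. This map is $1/m$-Lipschitz and vanishes at zero. It satisfies

$$\Lambda_\tau(z)=\sqrt\tau\,\hat x\big((z-\Lambda_\tau(z)/\tau)/\sqrt\tau\big)\longrightarrow\Lambda(z).$$

The function $h_\tau(y)=\mathbb E\Lambda_\tau(y+\xi)$ has second derivatives bounded uniformly in $\tau$. By dominated convergence, $A_\tau:=Dh_\tau(0)=\mathbb E[\Lambda_\tau(\xi)\xi^\top]\to A$.

**Step 2 (The stationary equation).** Let $X\sim\nu_\delta$, and put

$$Z=X-\frac{h_\tau(0)}{\sqrt\tau},\qquad \zeta=\frac2{\sqrt\tau}\Big(\Lambda_\tau\big(\xi+X/\sqrt\tau\big)-h_\tau(0)\Big).$$

By (1), $-(Z-\zeta)$ has the same law as $Z$. The moments of $X$ are uniformly bounded by Lemma 9. Hence

$$\tau\,\mathbb E[\zeta\mid X]=2A_\tau X+O(|X|^2/\sqrt\tau),\qquad \tau\,\mathbb E[\zeta\zeta^\top\mid X]\xrightarrow{L^1}4\Gamma,\qquad \mathbb E|\zeta|^3=O(\tau^{-3/2}).$$

Any weak limit of the law of $Z$ is symmetric, because $\zeta\to0$. By Theorem 3 it is supported on $V$. Let $\chi$ be its characteristic function, which is real. Expand the identity $\mathbb E\cos(k\cdot(Z-\zeta))=\mathbb E\cos(k\cdot Z)$ to second order, multiply by $\tau$, and pass to the limit. This gives

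$$-Ak\cdot\nabla\chi(k)=(k^\top\Gamma k)\,\chi(k).$$

Along $k_t=e^{-tA}k$, we obtain $\frac d{dt}\chi(k_t)=(k_t^\top\Gamma k_t)\chi(k_t)$. Since $\chi(k_t)\to\chi(\Pi^\perp k)=1$, it follows that $\chi(k)=e^{-k^\top\Sigma k/2}$. The uniform tails upgrade weak convergence to $W_2$ convergence. This proves Theorem 4.

**Step 3 (Sparsity priors).** Put $T=\bigcap_{e\in\mathcal I}\ker D_e$, and let the columns of $B$ be a basis of $T$. The function $F$ is $C^2$ near $x_\star$, with $H\succ0$. For small $s$, the implicit function theorem gives a point $x(s)\in x_\star+T$ with $\nabla F(x(s))-s\in T^\perp$ and

$$x(s)=x_\star+B(B^\top HB)^{-1}B^\top s+o(|s|).$$

The vector $\nabla F(x(s))-s-\nabla F(x_\star)$ is $O(|s|)$, and it lies in $T^\perp=\sum_{e\in\mathcal I}\operatorname{range}D_e^\top$. It can be cancelled by changing the multipliers $u_e$ by $O(|s|)$, which preserves $|u_e|<1$. Thus $s\in\partial U(x(s))$, so $x(s)=\hat x(s)$.

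It follows that $V=T$ and that $\Lambda$ is linear, with $A=B(B^\top HB)^{-1}B^\top$. Then $\Gamma=A^2$ and $\Sigma=A$. This covariance transforms correctly under whitening, so the limit does not depend on $M$. Finally, $T\ne\mathbb R^d$ implies $r_\star>0$, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 6

Choose $0<r<t<r'$ with $V_r=V_{r'}$, and let $\tilde U$ be the restriction of $U$ to this subspace. For $|s|<r$, the minimiser of $\tilde U$ under the tilt $\Pi_ts$ is $\hat x(s)$. So tilts of norm less than $r$ already span the whole restricted space. Apply (6) to $\tilde U$. Two restricted chains with shared noise and tight initial laws then differ by $o(1)$ in probability at time $n$.

For $|w|<\tau r'$, Proposition 1 gives $p(w)=\operatorname{prox}_{\tau\tilde U}(\Pi_tw)$. By (7), with probability tending to one, both $X$ and the coupled stationary chain $Y$ keep their proximal inputs in this ball up to time $n$. On that event, $\Pi_tX_k$ and $\Pi_tY_k$ are restricted chains, and

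$$X_n-(-1)^n\Pi_t^\perp x-Y_n=\Pi_t(X_n-Y_n)-\Pi_t^\perp Y_n .$$

The first term on the right tends to zero in probability by the preceding paragraph. The second does so by Theorem 3, since $V\subset V_t$. The left side is always bounded by $2|x|+|Y_0|$, whose square is uniformly integrable. It therefore tends to zero in $L^2$. ∎

### A.6 Proof of Proposition 8

**Step 1 (An exact balance equation).** Replace $X$ by $aX$, and put $\theta=\tau a^2$ and $b=(1+\tau m)/2$. In these units,

$$2p(w)=\operatorname{sgn}(w)(|w|-\theta)_+/b,\qquad w=X+\sqrt\theta\,\xi .$$

In both limits $\theta\to\infty$. Define

$$\Psi(y)=\frac{\mathbb P(\xi>\sqrt\theta-y/\sqrt\theta)}{\mathbb P(\xi>\sqrt\theta)}=\lambda_\theta\int_{-\infty}^ye^{z-z^2/(2\theta)}\,dz .$$

Mills' inequalities give $1\le\lambda_\theta\le1+1/\theta$. So, for $\theta\ge1$, both $\Psi$ and $\Psi'$ are at most $2e^y$. Both converge locally uniformly to $e^y$.

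For $u\ge0$, we have $\mathbb P(\pm2p>u\mid X)=\mathbb P(\xi>\sqrt\theta)\,\Psi(\pm X-bu)$. By uniqueness the invariant law is symmetric, so $X-2p$ has the same law as $X$. Hence, for every Lipschitz $\phi$,

$$\mathbb E\int_0^\infty\big[\phi'(X+u)\Psi(-X-bu)-\phi'(X-u)\Psi(X-bu)\big]\,du=0. \tag{10}$$

**Step 2 (Large step).** Here $b\to\infty$ and $V=\{0\}$, so $Z=\sqrt b\,X$ is tight by Theorem 3. In (10), take $\phi(x)=\varphi(\sqrt b\,x)$, with $\varphi$ smooth and supported in $[-K,K]$. Substitute $u=v/b$ and multiply by $b$. At $Z=z$, the integrand becomes

$$\sqrt b\,\Big[\varphi'\big(z+\tfrac v{\sqrt b}\big)\Psi\big(-\tfrac z{\sqrt b}-v\big)-\varphi'\big(z-\tfrac v{\sqrt b}\big)\Psi\big(\tfrac z{\sqrt b}-v\big)\Big].$$

It vanishes unless $|z|\le K+v/\sqrt b$. For $b\ge2$, the mean value theorem therefore bounds it by $C(1+v)e^{-v/2}$. It converges locally uniformly to $2(v\varphi''(z)-z\varphi'(z))e^{-v}$.

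Every limit law thus satisfies $\mathbb E[\varphi''(Z)-Z\varphi'(Z)]=0$ for all $\varphi\in C_c^\infty$. The only probability law solving this stationary Ornstein–Uhlenbeck equation is $\mathcal N(0,1)$. Since $b\sim\delta m/4$, part (a) follows. Sharpness follows from Fatou's lemma.

**Step 3 (Strong prior).** Now $b>1/2$ is fixed. The function $G(y)=\int_{-\infty}^y\Psi$ is convex and increasing, with $G(0)\le2$. Taking $\phi(x)=|x|$ in (10) gives

$$\mathbb EG(|X|)=2\,\mathbb EG((1-b)|X|)+\mathbb EG(-|X|).$$

For $y\ge0$, convexity and monotonicity give $G((1-b)y)\le(1-b)_+G(y)+G(0)$. Hence

$$\mathbb EG(|X|)\le6/\min(1,\tau m).$$

Also $G(y)\ge\frac y4\Psi(3y/4)\ge y/4$ for $y\ge0$. So $X$ is tight and $\Psi(3|X|/4)$ is uniformly integrable.

Take $\phi'$ continuous with compact support in (10), and substitute $t=X\pm u$. The arguments of $\Psi$ are at most $|X|/2+b|t|$, so we may pass to the limit. Every limit law $\mu$ satisfies, for almost every $t$,

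$$j(t):=e^{bt}\int_{x>t}e^{(1-b)x}\mu(dx)=e^{-bt}\int_{x<t}e^{-(1-b)x}\mu(dx).$$

Differentiating in the sense of distributions gives

$$j'=bj-e^t\mu=-bj+e^{-t}\mu .$$

Thus $\mu$ has density $bj/\cosh t$, and $j'=-bj\tanh t$. The density is therefore proportional to $(\cosh t)^{-1-b}$, where $1+b=3/2+\delta m/4$. ∎
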